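\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\cqa}[1]{\textsc{Certainty}(#1)}
\newcommand{\key}{\mathrm{key}}
\newcommand{\vars}{\mathrm{vars}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\ux}{\underline{x}}
\newcommand{\uy}{\underline{y}}
\newcommand{\uz}{\underline{z}}

\title{A Short Proof of the Dichotomy for Consistent Query Answering\\ under Primary Keys without Self-Joins}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A repair of a database that violates its primary keys keeps one tuple for each key value. For a fixed Boolean query $Q$, \cqa{$Q$} is the problem of deciding whether $Q$ holds in all repairs. Koutris and Suciu proved that this problem is in PTIME or coNP-complete when $Q$ is a conjunctive query without self-joins whose keys each consist of one attribute or of all attributes, and they gave a graph criterion that separates the two cases. We give a short, self-contained proof of their dichotomy and their criterion. The proof works for keys of any size, so it also yields the later PTIME/coNP-complete dichotomy of Koutris and Wijsen for all conjunctive queries without self-joins. The algorithm is the fixpoint computation of Figueira, Padmanabha, Segoufin and Sirangelo. Our contribution is a direct proof of its correctness on the tractable side of the criterion.
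\end{abstract}

\section{Introduction}
\label{sec:intro}

Data collected from several sources often contains tuples that have the same key but disagree elsewhere. \emph{Consistent query answering}~\cite{ABC99} handles such a database by considering all of its \emph{repairs}, each of which keeps one tuple per key value. A Boolean query $Q$ is \emph{certain} if it holds in all of them, and \cqa{$Q$} is the problem of deciding this. The query is fixed and the database is the input.

The complexity of the problem is sensitive to the position of the keys, which we underline. It is in PTIME for $Q_1 = R(\ux,y),S(\uy,x)$~\cite{Wijsen10} and coNP-complete for $Q_2 = R(\ux,y),S(\uz,y)$~\cite{FM07}. Koutris and Suciu showed that there is no third possibility in a large class of queries. In their setting each relation is declared either \emph{consistent}, meaning that it is promised to satisfy its key, or \emph{inconsistent}.

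\begin{theorem}[\cite{KS}]
\label{thm:ks}
Let $Q$ be a Boolean conjunctive query without self-joins in which every key consists of one attribute or of all attributes. Then \cqa{$Q$} is in PTIME or coNP-complete.
\end{theorem}

Their criterion is stated for what we call \emph{graph queries}: queries without self-joins whose atoms all have the form $R(\underline{u_R},v_R)$, for variables $u_R,v_R$. Such a query is a directed graph $G[Q]$ with one edge $e_R=(u_R,v_R)$ per atom. Let $R^+$ be the set of nodes reachable from $u_R$ in $G[Q]-\{e_R\}$. Two distinct inconsistent atoms $R,S$ are \emph{coupled} if some undirected path from $v_R$ to $u_S$ avoids $R^+$ and some undirected path from $v_S$ to $u_R$ avoids $S^+$. They are \emph{source-equivalent} if $u_R$ and $u_S$ are reachable from each other.

\begin{theorem}[\cite{KS}]
\label{thm:criterion}
(1) For a graph query $Q$, \cqa{$Q$} is coNP-complete if two inconsistent atoms are coupled without being source-equivalent, and is in PTIME otherwise. (2) Deciding which of these two conditions a given graph query satisfies is NLOGSPACE-complete.
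\end{theorem}

\begin{example}
Let all relations be inconsistent. The atoms $R,S$ are coupled in both $Q_1$ and $Q_2$, but they are source-equivalent only in $Q_1$.
\end{example}

The difficult part is tractability. The original proof represents the answers on repairs by or-sets, decomposes strongly connected graphs into chordal paths, and then recurses on separators of a suitably closed query. Koutris and Wijsen~\cite{KW15,KW17} extended the dichotomy to arbitrary keys through a long chain of reductions. Figueira, Padmanabha, Segoufin and Sirangelo~\cite{FPSS} replaced this chain by a very simple fixpoint algorithm, but describe their correctness proof as ``arguably as complex'' as that of Koutris and Wijsen.

In this paper we prove both theorems, and their extension to arbitrary keys in the form of Theorem~\ref{thm:dichotomy}. We show that the fixpoint algorithm is correct on the tractable side by one induction on the number of inconsistent atoms. It has three ingredients.
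\begin{enumerate}
\item There is a set $C$ of source-equivalent atoms that no other inconsistent atom attacks, in the sense of Section~\ref{sec:dichotomy}.
\item If $Q$ is certain, then every repair contains $|C|$ tuples of the relations in $C$ that make $Q$ true however the other relations are repaired.
\item One can repair the relations in $C$ tuple by tuple, in an order that allows such a set to appear only as $|C|$ \emph{consecutive} choices. To avoid these sets it is therefore enough to remember the last $|C|$ choices, which the fixpoint can do.
\end{enumerate}
The argument needs no normal form for the query, no preprocessing of the database, and no auxiliary relations.

Sections~\ref{sec:prelim} and~\ref{sec:dichotomy} give the definitions and the general statement. Section~\ref{sec:equiv} proves the third ingredient, and Section~\ref{sec:ptime} proves the other two and completes the induction. Section~\ref{sec:hard} proves hardness, and Appendix~\ref{sec:nl} proves Theorem~\ref{thm:criterion}(2). Section~\ref{sec:related} says which ideas come from earlier work. The only results used without proof are the NP-completeness of \textsc{Monotone-3Sat} and, in the appendix, two standard facts about NLOGSPACE.

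\section{Preliminaries}
\label{sec:prelim}

Every relation has a key, which is a set of its attributes, and a type, consistent or inconsistent. An \emph{instance} $I$ is a finite set of tuples, each labeled by its relation, in which the consistent relations satisfy their keys. We write $I^c$ for the set of tuples of the consistent relations. A \emph{key-group} is a maximal nonempty set of tuples of $I$ with the same relation and the same key value. A subset of $I$ is \emph{conflict-free} if it has at most one tuple from each key-group, and is a \emph{repair} if it has exactly one. Every repair contains $I^c$.

A \emph{query} $Q$ always means a Boolean conjunctive query without self-joins. We view it as a set of atoms, and identify each atom with its relation name. Atoms may contain constants and repeated variables. We write $\vars(R)$ for the set of variables of the atom $R$, $\key(R)$ for those in key positions, and $Q^i$ for the set of inconsistent atoms. Instances use only the relations of $Q$.

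A \emph{valuation} $\theta$ maps the variables of $Q$ to constants, and hence each atom $R$ to a tuple $\theta(R)$. For a set of tuples $J$, $Q(J)$ is true if $\theta(Q)\subseteq J$ for some $\theta$.

\begin{definition}[Certainty]
We write $I\vDash Q$ if $Q(r)$ is true for all repairs $r$ of $I$. The problem \cqa{$Q$} is to decide, on input $I$, whether $I\vDash Q$.
\end{definition}

The problem is in coNP, since a repair on which $Q$ is false certifies a negative answer.

\subsection{Closed Sets}

A set of variables $X$ is \emph{closed under} an atom $T$ if $\key(T)\subseteq X$ implies $\vars(T)\subseteq X$. For an atom $R$ we define:
\begin{align*}
R^+ &= \text{the least set that contains $\key(R)$ and is closed under all atoms other than $R$},\\
R^* &= \text{the least set that contains $\key(R)$ and is closed under all atoms}.
\end{align*}
Closed sets arise from repairs as follows. If $\theta(T)$ and $\eta(T)$ lie in a common conflict-free set, then the set of variables on which $\theta$ and $\eta$ agree is closed under $T$.

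\subsection{Derivable Sets}

The following is the fixpoint of~\cite{FPSS}, except that tuples of consistent relations do not count towards the size bound.

\begin{definition}[Derivable Set]
Fix $Q$ and $I$. The \emph{derivable} sets form the least family of sets $P\subseteq I\setminus I^c$ with $|P|\le |Q^i|$ that is closed under two rules:
\begin{itemize}
\item[(D1)] $P$ is derivable if $Q(P\cup I^c)$ is true.
\item[(D2)] $P$ is derivable if some key-group $B$ of an inconsistent relation has the property that, for every $f\in B$, the set $P\cup\{f\}$ has a derivable subset.
\end{itemize}
\end{definition}

\begin{proposition}
\label{prop:sound}
For fixed $Q$, the derivable sets can be computed in polynomial time. If $\emptyset$ is derivable, then $I\vDash Q$.
\end{proposition}

\begin{proof}
There are polynomially many candidate sets, and each rule can be tested in polynomial time, so we apply the rules until nothing changes. By induction on derivations, $Q$ is true on every repair that contains a derivable set. For (D1) we use that the repair contains $I^c$, and for (D2) that it contains some $f\in B$.
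\end{proof}

\section{The Dichotomy Theorem}
\label{sec:dichotomy}

A \emph{path} is a nonempty sequence of variables in which any two consecutive ones occur in a common atom. It \emph{avoids} $X$ if none of its variables, endpoints included, is in $X$. For $R\in Q^i$, let
\[
Z_R=\{w \mid \text{some path from a variable of $R$ to $w$ avoids } R^+\}.
\]
The set $Z_R$ is disjoint from $R^+$, and if it is nonempty it contains a variable of $R$. An atom \emph{meets} $Z_R$ if one of its variables is in $Z_R$.

\begin{lemma}
\label{lem:basic}
Let $R\in Q^i$ and $T\in Q$.
\begin{itemize}
\item[(a)] If $T=R$ or $T$ meets $Z_R$, then $\vars(T)\subseteq Z_R\cup R^+$.
\item[(b)] If $T\ne R$ and $T$ meets $Z_R$, then $\key(T)\cap Z_R\neq\emptyset$.
\end{itemize}
\end{lemma}

\begin{proof}
For (a), a variable of $T$ outside $R^+$ is by itself a suitable path if $T=R$, and extends a suitable path if $T$ meets $Z_R$. If (b) failed, then (a) would give $\key(T)\subseteq R^+$. Hence $\vars(T)\subseteq R^+$, and $T$ would not meet $Z_R$.
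\end{proof}

\begin{definition}
Let $R,S\in Q^i$ be distinct. We say that $R$ \emph{attacks} $S$ if $S$ meets $Z_R$. The two atoms are \emph{coupled} if each attacks the other, and \emph{source-equivalent} if $R^*=S^*$. The query is \emph{splittable} if every coupled pair is source-equivalent, and \emph{unsplittable} otherwise.
\end{definition}

For a graph query these are the notions of the introduction. Indeed, $R^+$ and $R^*$ are then the sets of nodes reachable from $u_R$ in $G[Q]-\{e_R\}$ and in $G[Q]$, so $R^*=S^*$ says that $u_R$ and $u_S$ are reachable from each other. Since $u_R\in R^+$, the paths that define $Z_R$ start at $v_R$. By Lemma~\ref{lem:basic}(b), $R$ attacks $S$ exactly when $u_S\in Z_R$.

\begin{example}
\label{ex:running}
Our running example is $H=R(\ux,y),S(\uy,x),T(\uy,z),U(\uz,w)$, where only $U$ is consistent. We have
\begin{align*}
R^+&=\{x\}, & S^+&=\{y,z,w\}, & T^+&=\{x,y\},\\
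Z_R&=\{y,z,w\}, & Z_S&=\{x\}, & Z_T&=\{z,w\}.
\end{align*}
Thus $R$ attacks $S$ and $T$, $S$ attacks $R$, and there are no other attacks. The only coupled pair is $R,S$. Since $R^*=S^*$, the query is splittable.
\end{example}

\begin{theorem}[Dichotomy Theorem]
\label{thm:dichotomy}
Let $Q$ be a Boolean conjunctive query without self-joins, with arbitrary primary keys. (1) If $Q$ is splittable, \cqa{$Q$} is in PTIME. (2) If $Q$ is unsplittable, \cqa{$Q$} is coNP-complete.
\end{theorem}

Theorem~\ref{thm:ks} and Theorem~\ref{thm:criterion}(1) are special cases.

\section{Source-Equivalent Atoms}
\label{sec:equiv}

Fix an instance $I$ and a nonempty set of atoms $C\subseteq Q^i$. For $J\subseteq I$, let
\[
\tr(J)=\{\theta(C)\mid \theta(Q)\subseteq J\}.
\]
We call the members of $\tr(I)$ \emph{traces}. A trace consists of exactly $|C|$ tuples, one for each relation in $C$.

\begin{definition}[Certain Trace]
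For a trace $t$, let $I[t]$ be obtained from $I$ by deleting all tuples of the relations in $C$ except those in $t$. The trace $t$ is \emph{certain} if $I[t]\vDash Q$.
\end{definition}

\begin{example}
For the query $H$ and $C=\{R,S\}$, a trace has the form $\{R(\underline{a},b),S(\underline{b},a)\}$. It is certain when every tuple of $T$ with key $b$ joins with a tuple of $U$.
\end{example}

The next proposition is the main step of the paper.

\begin{proposition}
\label{prop:window}
Let the atoms of $C$ be pairwise source-equivalent. If every certain trace is derivable and $\emptyset$ is not, then some repair of $I$ contains no certain trace.
\end{proposition}

\begin{proof}
Fix any repair $r_0$ of the relations outside $C$. For each certain trace $t$, the set $t\cup r_0$ is a repair of $I[t]$, so we can fix a valuation $\theta_t$ with $\theta_t(Q)\subseteq t\cup r_0$. Necessarily $\theta_t(C)=t$.

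We repair the relations in $C$ by choosing a sequence of tuples, one from each of their key-groups. At any stage, let $A$ be the set of tuples chosen so far, and let $W$ consist of the last $|C|$ of them (all of them, if there are fewer). A key-group of a relation in $C$ is \emph{open} if it is disjoint from $A$. A certain trace $t$ is \emph{live} if $t\cup A$ is conflict-free. We maintain two invariants, both true for the empty sequence:
\begin{itemize}
\item[(I1)] $W$ is not derivable.
\item[(I2)] For every live $t$, the tuples of $t\cap A$ form a suffix of the sequence, possibly empty.
\end{itemize}
They imply that \emph{$A$ contains no certain trace}. Such a trace would be live, hence equal to $W$ by (I2), and it would be derivable, contrary to (I1). So when no open key-group remains, $A\cup r_0$ is the required repair. Until then we extend the sequence as follows.

\medskip\noindent\textbf{Choosing the key-group.}
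Let $L$ be the set of live traces that intersect $A$. We claim that some open key-group $B$ intersects every trace in $L$. If $L=\emptyset$, any open key-group will do. If $L=\{t\}$, take the key-group of a tuple in $t\setminus A$. It is open because $t$ is live.

Suppose that $|L|\ge2$, and let $X$ be the set of variables on which all the valuations $\theta_t$, $t\in L$, agree. By (I2), every trace in $L$ contains the last tuple chosen. If $R\in C$ is the relation of that tuple, then $\key(R)\subseteq X$. By source-equivalence, $R^*$ contains the variables of all atoms in $C$. As $L$ has two distinct traces, $R^*\not\subseteq X$. Hence $X$ is not closed under some atom $T$. This means that the tuples $\theta_t(T)$, $t\in L$, lie in a single key-group $B$ and are not all equal. They cannot all belong to $r_0$, so $T\in C$, and $B$ intersects every $t\in L$. Finally, $B$ is open: a tuple in $A\cap B$ would equal $\theta_t(T)$ for every $t\in L$, because these traces are live.

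\medskip\noindent\textbf{Choosing the tuple.}
Since $|W|\le|Q^i|$ and $W$ is not derivable, rule (D2) shows that for some $f\in B$ the set $W\cup\{f\}$ has no derivable subset. Append $f$ to the sequence. The new $W$ is a subset of the old $W\cup\{f\}$, so (I1) holds.

For (I2), let $t$ be live after this step, and therefore also before it. If $t\in L$, then $t$ has a tuple in $B$, which must be $f$, so its suffix is extended by $f$. If $t\notin L$, then $t\cap A$ is now $\emptyset$ or $\{f\}$.
\end{proof}

This already settles the queries whose inconsistent atoms are all source-equivalent, and in particular the strongly connected graph queries. For $C=Q^i$, every trace is certain and is derivable by (D1). So if $\emptyset$ is not derivable, some repair contains no trace, and $Q$ is false on it.

\section{The PTIME Algorithm}
\label{sec:ptime}

The algorithm computes the derivable sets and accepts if $\emptyset$ is among them. By Proposition~\ref{prop:sound}, part (1) of Theorem~\ref{thm:dichotomy} follows from:

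\begin{theorem}
\label{thm:complete}
If $Q$ is splittable and $I\vDash Q$, then $\emptyset$ is derivable.
\end{theorem}

\subsection{Root Sets}

\begin{definition}[Root Set]
A nonempty set $C\subseteq Q^i$ is a \emph{root set} if its atoms are pairwise source-equivalent and none of them is attacked by an atom of $Q^i\setminus C$.
\end{definition}

In Example~\ref{ex:running}, $\{R,S\}$ is a root set. We prove the following in Section~\ref{sec:exists}.

\begin{proposition}
\label{prop:root}
Every splittable query with $Q^i\ne\emptyset$ has a root set.
\end{proposition}

The absence of attacks from outside is what lets us ignore the traces that are not certain.

\begin{proposition}
\label{prop:swap}
If $C$ is a root set and $I\vDash Q$, then every repair of $I$ contains a certain trace.
\end{proposition}

\begin{proof}
Let $r$ be a repair, let $\theta(Q)\subseteq r$, and let $T\in Q^i\setminus C$. A \emph{swap} replaces $\theta(T)$ by another tuple $f$ of its key-group, giving a repair $r'$. We first show that $\tr(r')\subseteq\tr(r)$.

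Let $\eta(Q)\subseteq r'$. Since there are no self-joins, $\eta(U)\in r$ for every atom $U\ne T$. We may assume that $\eta(T)=f$, as otherwise $\eta(Q)\subseteq r$. The set of variables on which $\theta$ and $\eta$ agree then contains $\key(T)$ and is closed under every $U\ne T$, so it contains $T^+$. Let $\mu$ equal $\theta$ on $Z_T$ and $\eta$ elsewhere. If $U=T$ or $U$ meets $Z_T$, then $\mu(U)=\theta(U)$ by Lemma~\ref{lem:basic}(a). Every other atom has $\mu(U)=\eta(U)$, and this includes the atoms of $C$, which $T$ does not attack. Thus $\mu(Q)\subseteq r$ and $\eta(C)=\mu(C)\in\tr(r)$.

Now suppose that a repair $r$ contains no certain trace. This remains true after swaps, which do not touch the relations in $C$. Take $t\in\tr(r)$. It is not certain, so $Q$ is false on some repair $s$ of $I[t]$. As long as there is a $\theta$ with $\theta(Q)\subseteq r$ and $\theta(C)=t$, pick an atom $T$ with $\theta(T)\notin s$. Since $s\supseteq t\cup I^c$, we have $T\in Q^i\setminus C$, and we swap $\theta(T)$ for the tuple of $s$ in its key-group. Each such swap increases $|r\cap s|$, so eventually $t$ leaves $\tr(r)$, and no trace has entered. Repeating this, we reach a repair with $\tr(r)=\emptyset$, which contradicts $I\vDash Q$.
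\end{proof}

\subsection{The Induction}

\begin{proof}[Proof of Theorem~\ref{thm:complete}]
We use induction on $|Q^i|$. If $Q^i=\emptyset$, the only repair is $I^c$, and (D1) derives $\emptyset$.

Otherwise, let $C$ be a root set, and let $Q'$ be $Q$ with the atoms of $C$ declared consistent. The sets $R^+$, $R^*$ and $Z_R$ do not depend on the types of the atoms, so $Q'$ is splittable.

Let $t$ be a certain trace. Then $I[t]$ is an instance for $Q'$, its consistent part is $I^c\cup t$, and $I[t]\vDash Q'$. By induction, $\emptyset$ is derivable for $Q'$ and $I[t]$. Add $t$ to every set in this derivation. The sets now have size at most $(|Q^i|-|C|)+|C|=|Q^i|$. Each use of (D1) becomes a use of (D1) for $Q$ and $I$. The same holds for (D2), because $I[t]$ and $I$ have the same key-groups outside $C$. Hence $t$ is derivable for $Q$ and $I$.

So every certain trace is derivable. If $\emptyset$ were not, Proposition~\ref{prop:window} would give a repair with no certain trace, contradicting Proposition~\ref{prop:swap}.
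\end{proof}

\subsection{Proof of Root Set Existence}
\label{sec:exists}

\begin{lemma}
\label{lem:nest}
If $R$ attacks $S$ and $S$ does not attack $R$, then $Z_S\subsetneq Z_R$.
\end{lemma}

\begin{proof}
Let $X=R^+\setminus Z_S$. It contains $\key(R)$, because $S$ does not attack $R$. Consider an atom $T\ne R$ with $\key(T)\subseteq X$. Then $\vars(T)\subseteq R^+$, and so $T\ne S$, because $S$ meets $Z_R$. By Lemma~\ref{lem:basic}(b), $T$ does not meet $Z_S$, and therefore $\vars(T)\subseteq X$. The minimality of $R^+$ now gives $X=R^+$, that is, $Z_S\cap R^+=\emptyset$.

Every $w\in Z_S$ is the end of a path inside $Z_S$ that starts at a variable of $S$. This path avoids $R^+$, and its first variable is in $Z_R$ by Lemma~\ref{lem:basic}(a). Hence $w\in Z_R$. The inclusion is strict because $R$ meets $Z_R$ but not $Z_S$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:root}]
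Choose $R\in Q^i$ with $|Z_R|$ as large as possible. Let $C$ be the connected component of $R$ in the undirected graph on $Q^i$ whose edges are the coupled pairs. Since $Q$ is splittable, the atoms of $C$ are pairwise source-equivalent.

Suppose that $T\in Q^i\setminus C$ attacks some $S\in C$. The two are not coupled, so $Z_S\subsetneq Z_T$ by Lemma~\ref{lem:nest}. Hence $T$ also attacks every atom coupled with $S$. As $C$ is connected, $T$ attacks every atom of $C$. Taking $S=R$ gives $Z_R\subsetneq Z_T$, contrary to the choice of $R$.
\end{proof}

\section{The coNP-complete Case}
\label{sec:hard}

We now prove part (2) of Theorem~\ref{thm:dichotomy}. Let $R,S$ be coupled, with $R^*\ne S^*$. The inclusions $\key(R)\subseteq S^*$ and $\key(S)\subseteq R^*$ cannot both hold, so by symmetry we assume that $\key(R)\not\subseteq S^*$.

\textsc{Monotone-3Sat} is the satisfiability problem for 3-CNF formulas in which the literals of each clause all have the same sign. It is NP-complete~\cite{GJ79}. Let $M$ be such a formula. We may assume that each of its propositional variables occurs with both signs: otherwise we delete the clauses that contain the variable, and repeat.

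\medskip\noindent\textbf{Instance Construction.}
An \emph{occurrence} is a triple $o=(\phi,p,b)$ such that the clause $\phi$ contains the propositional variable $p$ with sign $b$. We attach a set of query variables to each of the three coordinates:
\[
X_1=S^*,\qquad X_2=R^+,\qquad X_3=S^+.
\]
For a query variable $w$, let $\theta_o(w)$ be the triple $o$ with its $j$-th coordinate replaced by a blank, for every $j$ such that $w\in X_j$. Let $I=\bigcup_o\theta_o(Q)$, which can be built in polynomial time.

\begin{proposition}
The set $I$ is an instance, and $I\not\vDash Q$ if and only if $M$ is satisfiable.
\end{proposition}

\begin{proof}
Say that a set of variables $Y$ \emph{sees} coordinate $j$ if $Y\not\subseteq X_j$. Then $\theta_o$ and $\theta_{o'}$ agree on $Y$ exactly when $o$ and $o'$ agree in the coordinates that $Y$ sees. This determines the key-groups.
\begin{itemize}
\item Let $T\ne R,S$. Each $X_j$ is closed under $T$, so $\key(T)$ sees every coordinate that $\vars(T)$ sees. Thus $T$ satisfies its key. In particular, $I$ is an instance.
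\item The set $\key(R)$ sees coordinate 1 but not 2. The set $\vars(R)$ also sees 2, since $Z_R\ne\emptyset$. A clause determines its sign, so $R$ has one key-group per clause, with one tuple for each literal of the clause.
\item The set $\vars(S)$ does not see coordinate 1, and it sees 3 since $Z_S\neq\emptyset$. The set $\key(S)$ does not see 3, and it sees 2 by Lemma~\ref{lem:basic}(b), since $R$ attacks $S$. So $S$ has one key-group per propositional variable, with one tuple for each of its two literals.
\end{itemize}
A repair $r$ therefore amounts to a choice of one literal in each clause, made in $R$, and a truth assignment, which declares the literals chosen in $S$ to be \emph{false}. It suffices to show that $Q(r)$ is true if and only if the literal chosen in some clause is false.

If the literal $(p,b)$ chosen in $\phi$ is false, then $\theta_{(\phi,p,b)}(Q)\subseteq r$. Conversely, let $\mu(Q)\subseteq r$, with $\mu(R)=\theta_{(\phi,p,b)}(R)$ and $\mu(S)=\theta_{(\phi',p',b')}(S)$. On the variables of any one atom, $\mu$ coincides with some $\theta_o$. Hence the $j$-th coordinate of $\mu(w)$ is constant along every path that avoids $X_j$. Since $R$ attacks $S$, a path avoiding $X_2$ joins a variable of $R$ to a variable of $S$, and so $p=p'$. Since $S$ attacks $R$, the same argument with $X_3$ gives $b=b'$. Thus the literal chosen in $\phi$ is false.
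\end{proof}

Together with membership in coNP, this completes the proof of Theorem~\ref{thm:dichotomy}.

\section{Related Work}
\label{sec:related}

Repairs and consistent answers were introduced by Arenas, Bertossi and Chomicki~\cite{ABC99}, and Fuxman and Miller~\cite{FM07} began the classification of conjunctive queries under primary keys. For queries without self-joins, the dichotomy was proved by Kolaitis and Pema~\cite{KP12} for two atoms, by Koutris and Suciu~\cite{KS} for the keys of Theorem~\ref{thm:ks}, and by Koutris and Wijsen~\cite{KW15,KW17} in general. Theorem~\ref{thm:dichotomy} is therefore not a new statement. From~\cite{KS} we take the terms coupled, source-equivalent and splittable, and the device of inducting by declaring atoms consistent.

Attacks are due to Wijsen~\cite{Wijsen12} and were extended to cyclic queries in~\cite{KW15}. In that language, a coupled pair that is not source-equivalent is a strong cycle of length two. Lemma~\ref{lem:nest} is a variant of~\cite[Lemma~3]{KW15}, and root sets play the role of the initial strong components of the attack graph. The splicing of two valuations in Proposition~\ref{prop:swap} is a standard tool in this line of work and also appears in~\cite{KS}. The proposition itself is a version, for a set of atoms, of the treatment of one unattacked atom in~\cite[Lemma~8]{KW15}. Section~\ref{sec:hard} is the reduction from \textsc{Monotone-3Sat} of~\cite{KS}, with the lattice of labels replaced by valuations defined from three closures, as in~\cite[Theorem~4]{KW15}.

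The closest work is that of Figueira, Padmanabha, Segoufin and Sirangelo~\cite{FPSS}. The algorithm is theirs, as is the fact that it solves the tractable side of the dichotomy. Their proof also proceeds through sets of atoms that determine each other, and grows a sequence of tuples that stays outside the fixpoint. As we recall it, it also makes the relevant solutions pass through the newest tuple, and we claim none of these ideas. However, their argument carries minimal repairs along with the sequence and assumes a semantic condition on the query. A separate argument, relying on~\cite{KW17}, connects that condition to hardness. What we add is the decomposition by certain traces, together with the suffix invariant (I2). A certain trace extends to a solution in \emph{every} repair of the other relations, so those relations can be frozen at an arbitrary repair $r_0$. The sequence then builds the desired repair directly, with two invariants and no minimality requirement, and the syntactic criterion is the only hypothesis needed.

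Finer results are known that we do not reprove. They include the characterization of first-order rewritable queries~\cite{KW17}, a logarithmic-space bound for the tractable queries without self-joins~\cite{KW19}, and Hannula's results on combined complexity~\cite{Hannula}.

\section{Conclusion}

We have proved the dichotomy of Koutris and Suciu, with its criterion, by an argument that covers all Boolean conjunctive queries without self-joins. Tractability comes down to one fact: source-equivalent relations can be repaired in an order in which a certain trace can arise only from consecutive choices. It would be interesting to know whether this order also leads to a short proof of the logarithmic-space bound.

\begin{thebibliography}{99}

\bibitem{ABC99}
M.~Arenas, L.~Bertossi, and J.~Chomicki.
Consistent query answers in inconsistent databases.
In \emph{PODS}, 1999.

\bibitem{FPSS}
D.~Figueira, A.~Padmanabha, L.~Segoufin, and C.~Sirangelo.
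A simple algorithm for consistent query answering under primary keys.
\emph{Logical Methods in Computer Science}, 21(1):18:1--18:43, 2025. Conference version in ICDT 2023. arXiv:2301.08482.

\bibitem{FM07}
A.~Fuxman and R.~J. Miller.
First-order query rewriting for inconsistent databases.
\emph{J. Comput. Syst. Sci.}, 73(4), 2007.

\bibitem{GJ79}
M.~R. Garey and D.~S. Johnson.
\emph{Computers and Intractability}. W.~H. Freeman, 1979.

\bibitem{Hannula}
M.~Hannula.
Getting to the root: A combined complexity perspective on consistent query answering.
arXiv:2608.03477, 2026.

\bibitem{Immerman}
N.~Immerman.
Nondeterministic space is closed under complementation.
\emph{SIAM J. Comput.}, 17(5), 1988.

\bibitem{KP12}
P.~G. Kolaitis and E.~Pema.
A dichotomy in the complexity of consistent query answering for queries with two atoms.
\emph{Inf. Process. Lett.}, 112(3), 2012.

\bibitem{KS}
P.~Koutris and D.~Suciu.
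A dichotomy on the complexity of consistent query answering for atoms with simple keys.
arXiv:1212.6636, 2012. Conference version in ICDT 2014.

\bibitem{KW15}
P.~Koutris and J.~Wijsen.
A trichotomy in the data complexity of certain query answering for conjunctive queries.
arXiv:1501.07864, 2015.

\bibitem{KW17}
P.~Koutris and J.~Wijsen.
Consistent query answering for self-join-free conjunctive queries under primary key constraints.
\emph{ACM Trans. Database Syst.}, 42(2):9:1--9:45, 2017.

\bibitem{KW19}
P.~Koutris and J.~Wijsen.
Consistent query answering for primary keys in logspace.
In \emph{ICDT}, 2019. arXiv:1810.03386.

\bibitem{Szelepcsenyi}
R.~Szelepcs\'enyi.
The method of forced enumeration for nondeterministic automata.
\emph{Acta Informatica}, 26(3), 1988.

\bibitem{Wijsen10}
J.~Wijsen.
A remark on the complexity of consistent conjunctive query answering under primary key violations.
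\emph{Inf. Process. Lett.}, 110:950--955, 2010.

\bibitem{Wijsen12}
J.~Wijsen.
Certain conjunctive query answering in first-order logic.
\emph{ACM Trans. Database Syst.}, 37(2), 2012.

\end{thebibliography}

\appendix

\section{Testing the Criterion}
\label{sec:nl}

We prove Theorem~\ref{thm:criterion}(2). We use that directed reachability is NLOGSPACE-complete, and that NLOGSPACE is closed under complement~\cite{Immerman,Szelepcsenyi}.

\medskip\noindent\textbf{Membership.}
To verify that a graph query is unsplittable, guess $R,S\in Q^i$ and check that one of $u_R,u_S$ is not reachable from the other. Then guess the two undirected paths in the definition of coupling, one node at a time, and check that each node lies outside $R^+$ or $S^+$, respectively. Every check is a non-reachability test, which can be run as a nondeterministic subroutine in logarithmic space. So unsplittability is in NLOGSPACE, and hence so is splittability.

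\medskip\noindent\textbf{Hardness.}
Take a directed graph without loops and two of its nodes $a,b$. Add new nodes $x,y,z$ and the edges $(x,a)$ and $(b,z)$. Turn each edge into a consistent atom with its own relation name, and add the inconsistent atoms $R(\ux,y)$ and $S(\uz,y)$. This takes logarithmic space.

The atoms $R,S$ are not source-equivalent, because $x$ has no incoming edge. Since $S^+=\{z\}$, we have $y\in Z_S$, so $S$ attacks $R$. Finally, $R$ attacks $S$ if and only if $y\notin R^+$, that is, if and only if $z$ is not reachable from $x$. The query is therefore splittable exactly when $b$ is reachable from $a$. \qed

\end{document}
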